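\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[semicolon,round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\coloneqq}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Trajectory Alignment from One Inequality:\\ A Short Proof via Divided Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{song2023} show that gradient descent (GD) on a two-layer linear network at the Edge of Stability (EoS) aligns with a bifurcation diagram, and they locate the trajectory to within $\cO(\eta^4)$, where $\eta$ is the step size. Their proof follows the iterates through several regions, with a separate estimate in each. We derive the theorem from a single one-step inequality that holds from initialization to convergence. Behind it is an exact formula for the contraction factor of GD, which is controlled on one side by the evenness of the loss and on the other by its convexity. The argument needs none of the three monotonicity conditions of the original theorem, and it also applies to the single-neuron nonlinear network. We make explicit a necessary dependence of the alignment time on the initialization, and we recover the limiting sharpness and progressive sharpening in a few lines each.
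\end{abstract}

\section{Introduction}

\citet{cohen2021} observe that GD with step size $\eta$ drives the sharpness of a neural network, that is, the top eigenvalue of its loss Hessian, up to about $2/\eta$ and then keeps it there. These two effects are called \emph{progressive sharpening} and the \emph{Edge of Stability} (EoS). For a two-layer linear network trained on one example, \citet{song2023} explain both by \emph{trajectory alignment}. In suitable coordinates $(p,q)$, the iterates quickly approach a curve $q=r(p)$ determined by the loss, and from then on they satisfy
\[
  \frac{q_t}{r(p_t)} = 1+h(p_t)\eta^2+\cO(\eta^4)
\]
for an explicit function $h$. This paper gives a short, self-contained proof of that theorem.

\paragraph{Motivating observation:}
The coordinate $q$ moves slowly, so freeze it. One step of GD then multiplies $q/r(p)-1$ by exactly $1-2\kappa$, where $\kappa$ and $1-\kappa$ are the two terms of the product rule for divided differences, applied to
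\[
  \ell'(p)\cdot\frac{1}{r(p)}=p .
\]
The first term is at least of order $p^2$ because $1/r$ is even and grows with $\abs{p}$. The second is positive because the loss $\ell$ is convex. Hence $\abs{q/r(p)-1}$ contracts at rate $\Omega(p^2)$, however far the iterate is from the curve, on whichever side it lies, and whether or not the step crosses the curve. Restoring the motion of $q$ takes one first-order Taylor expansion.

\subsection{Our contributions}

\begin{itemize}[leftmargin=15pt,itemsep=1pt]
\item In Section~\ref{S:prelim}, we prove the exact contraction formula (Lemma~\ref{L:exact}).
\item In Section~\ref{S:linear}, we obtain the EoS theorems of \citet[Theorems~4.2--4.4]{song2023} under weaker assumptions. They follow from one inequality (Lemma~\ref{L:step}) for the error $e_t=q_t/r(p_t)-1-h(p_t)\eta^2$, valid for every $t\ge0$:
\[
  \abs{e_{t+1}}-C\eta^4\le(1-cp_t^2)\big(\abs{e_t}-C\eta^4\big).
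\]
We also determine in what sense the alignment time is $\cO(\log\eta^{-1})$. The bound holds for each initialization once $\eta$ is small, while a bound uniform in the initialization needs one more term.
\item In Section~\ref{S:nonlinear}, we apply the same proof to a single-neuron nonlinear network with squared loss.
\end{itemize}

\subsection{Related works}

The only earlier proof of the alignment theorem that we know is that of \citet{song2023}. It uses seven lemmas and a proposition (their B.2--B.9), and is carried out a second time for the nonlinear network. The ratio $s_t=q_t/r(p_t)$ is first brought below $2$. An overshoot bound and a three-case estimate then bring it to $1+\cO(\eta^2)$, and a second, local contraction gives the final accuracy. Our one-step inequality replaces all three stages.

We keep several of their ideas: the coordinates, the ratio $s_t$, the function $h$, the bound $\abs{p_t}\le4$, the geometric growth of small $\abs{p_t}$, and the comparison of the Hessian with its rank-one part. Their Lemma~B.8 already shows, for $s_t=1+\cO(\eta^2)$, that the remainder and the contraction rate carry the same factor $p_t^2$. Our Eq.~\eqref{E:exact} is a divided-difference form of the mean value expansion in their Lemma~B.5. What we add is the pair of formulas for $\kappa$ in Lemma~\ref{L:exact}, which make the estimate global.

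The model goes back to \citet{ahn2023}, who study $\ell(xy)$, make rigorous a quasi-static picture of \citet{ma2022}, and find the limiting sharpness up to $\cO(\eta)$. \citet{chen2023} construct period-$2$ orbits just beyond the stability threshold. \citet{gan2026a} treats $\ell(xy)$ for losses that need not be even or convex. His three-phase analysis starts near the bifurcation point and gives the limiting sharpness up to $\cO(\eta^{5/3})$, compared with $\cO(\eta^3)$ in the present setting. He also deduces convergence from a monotone quantity, as we do in Appendix~\ref{S:proof2}. \citet{macdonald2025} and \citet{gan2026b} analyze the period-doubling bifurcation near more general manifolds of minima. Correcting a limiting curve order by order is standard for fast--slow maps; see \citet{jelbart2022} for the normally hyperbolic theory. Normal hyperbolicity fails at the bifurcation point, and we use no result from that theory.

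\section{Preliminaries}\label{S:prelim}

\paragraph{Notations.}
We write $\lambda_{\max}(\bm\Theta)$ for the sharpness at $\bm\Theta$. Subscripts in $\cO_{\delta,\ell}(\cdot)$ list what the hidden constant may depend on. For a $C^1$ function $F$, the \emph{divided difference}
\[
  F[p,z]\deq\int_0^1F'\big(p+\theta(z-p)\big)\,d\theta
\]
is continuous in $(p,z)$ and satisfies $F(z)-F(p)=(z-p)F[p,z]$. It obeys the product rule $(FG)[p,z]=F(p)\,G[p,z]+G(z)\,F[p,z]$.

\subsection{Problem settings}

Fix a unit vector $\bm x\in\R^d$. We run GD with step size $\eta$ on
\[
  \mathcal L(\bm\Theta)=\ell(\bm v^\top\bm U\bm x),\qquad \bm\Theta=(\bm U,\bm v)\in\R^{m\times d}\times\R^m .
\]
The loss $\ell$ is even, and we write its derivative as $g(p)=p\,r(p)$.

\subsection{Canonical reparameterization}

Following \citet{song2023}, set $\bm u=\bm U\bm x$ and
\[
  p\deq\bm v^\top\bm u,\qquad q\deq\frac{2}{\eta(\norm{\bm u}_2^2+\norm{\bm v}_2^2)},\qquad s\deq\frac{q}{r(p)} .
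\]
A superscript $+$ denotes the value after one step. GD gives $\bm u^+=\bm u-\eta g(p)\bm v$ and $\bm v^+=\bm v-\eta g(p)\bm u$. Expanding the inner product and the norms, and using $pq=s\,g(p)$, we get
\begin{equation}\label{E:GD}
  p^+=p-\frac{2g(p)}{q}+\eta^2g(p)^2p,\qquad q^+=\frac{q}{1-\eta^2g(p)^2(2s-1)} .
\end{equation}

\subsection{Bifurcation analysis}

Dropping the $\eta^2$ terms in Eq.~\eqref{E:GD} leaves the map $f_q(p)\deq p-2g(p)/q$, with $q$ fixed. We study it for $g(p)=p\,r(p)$ and any $r$ of the following kind.

\begin{assumption}\label{A:r}
The function $r:\R\to\R$ is even and $C^4$, with $r(0)=1$, $r''(0)<0$, $r'(p)<0$ for $p>0$, and $r(p)\to0$ as $p\to\infty$.
\end{assumption}

Let $\hat r:(0,1]\to[0,\infty)$ be the inverse of $r$. For $q<1$ the map $f_q$ exchanges the points $\pm\hat r(q)$, so the curve $s=1$ is the period-$2$ branch of its bifurcation diagram. Define
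\[
  \rho\deq\frac1r,\qquad a(p)\deq g(p)\rho'(p)=-\frac{p\,r'(p)}{r(p)},\qquad b(p)\deq\int_0^1\rho''(\theta p)\,d\theta .
\]
Then $g'=(1-a)r\le r$ and $\rho'(p)=p\,b(p)$. The function $b$ is even, positive and $C^2$, with $b(0)=-r''(0)$.

\begin{lemma}[exact contraction]\label{L:exact}
Let $r$ satisfy Assumption~\ref{A:r}. For $p\in\R$ and $q>0$, put $s=q\rho(p)$, $z=-f_q(p)$ and $\kappa=g(p)\,\rho[p,z]$. Then
\begin{equation}\label{E:exact}
  q\rho(z)-1=(1-2\kappa)(s-1),
\end{equation}
and $\kappa$ satisfies the following.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item $\kappa=b(\xi)\,g(p)^2/q$ for some $\xi$ between $\abs p$ and $\abs z$.
\item $1-\kappa=\rho(z)\,g[p,z]$. This is positive if $g'\ge0$ between $p$ and $z$ and $g'>0$ wherever $r=q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p=s\,g(p)/q$, we have
\begin{equation}\label{E:zp}
  z+p=\frac{2g(p)}{q},\qquad z-p=-\frac{2g(p)}{q}(s-1).
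\end{equation}
Thus $q\rho(z)-s=q(z-p)\rho[p,z]=-2\kappa(s-1)$, which is Eq.~\eqref{E:exact}.

As $\rho$ is even, $\rho(z)-\rho(p)=\int_{\abs p}^{\abs z}w\,b(w)\,dw=\frac12b(\xi)(z^2-p^2)$. Hence $\rho[p,z]=\frac12b(\xi)(z+p)$, which also holds when $z=p$. This gives (i).

The identity in (ii) is the product rule for $g(p)\rho(p)=p$. Suppose that $g'\ge0$ between $p$ and $z$ and $g[p,z]=0$. Then $g'$ vanishes on this segment, so its midpoint $w=g(p)/q$ satisfies $g'(w)=0$ and $g(w)=g(p)=qw$. Since $g'(0)=1$, we have $w\ne0$, and so $r(w)=q$. The last hypothesis excludes this.
\end{proof}

\section{Trajectory Alignment of GD: Two-Layer Linear Network}\label{S:linear}

This section states the results for the linear network. The proofs are in Appendix~\ref{S:A:linear}.

\begin{assumption}\label{A:l}
The loss $\ell$ is convex, even and $1$-Lipschitz, and $\ell'(p)=p\,r(p)$ with $r$ as in Assumption~\ref{A:r}. Along with $\ell$ we fix $c_0\in[\frac12,1)$ such that $\ell''(p)>0$ whenever $r(p)\ge c_0$.
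\end{assumption}

This covers the setting of \citet[Assumptions~4.1--4.3]{song2023}. In place of our conditions on $r''(0)$ and $c_0$, they require $r'/r^2$, $pr'/r$ and $pr/r'$ to be decreasing for $p>0$, and they take $c_0=\max\{r(z_0),\frac12\}$ with $z_0=\sup\{p:a(p)\le\frac12\}$. Their third condition keeps the negative function $pr/r'$ bounded near $0$, so $r''(0)<0$. Their second gives $a\le\frac12$, and hence $\ell''\ge r/2>0$, wherever $r\ge c_0$. For the losses $\log\cosh p$ and $\sqrt{1+p^2}$, Assumption~\ref{A:l} allows $c_0=\frac12$.

\subsection{Alignment}

Define
\[
  h\deq\frac12\Big(\frac rb-g^2\Big).
\]
This is the function of \citet{song2023}: it equals $-\frac12\big(pr^3/r'+p^2r^2\big)$ for $p\ne0$, and $h(0)=-1/(2r''(0))$. In the form above, it is visibly even and $C^2$. Since $a=p^2rb$, it satisfies
\begin{equation}\label{E:h}
  2ah=g^2(1-a).
\end{equation}

\begin{theorem}[EoS regime, Phase I]\label{T:1}
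Let $\ell$ satisfy Assumption~\ref{A:l}, let $\delta\in(0,1-c_0)$, and let $\eta$ be small enough in terms of $\delta$ and $\ell$. Consider a trajectory of Eq.~\eqref{E:GD} with $\abs{p_0}\le1$, $q_0\in(c_0,1-\delta)$, and $p_t\ne0$ whenever $q_t<1$. There is a time $t_a$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item For all $t\ge t_a$,
\[
  \frac{q_t}{r(p_t)}=1+h(p_t)\eta^2+\cO_\ell(\eta^4).
\]
\item Let $\tau$ be the first time with $s_\tau\le\frac32$, and let $\mu\deq\min\{1,\abs{p_\tau}\}$. Then $\tau=\cO_{\delta,\ell}(1)$, $\mu>0$, and
\[
  t_a=\cO_{\delta,\ell}\big(\log\eta^{-1}+\log\mu^{-1}\big).
\]
\item For each fixed $(p_0,q_0)$ and all sufficiently small $\eta$, we have $\mu\ge\eta^4$, and so $t_a=\cO_{\delta,\ell}(\log\eta^{-1})$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) give Theorem~4.2 of \citet{song2023}, with the threshold for a small enough step size allowed to depend on $(p_0,q_0)$. For the bound on $t_a$, this dependence cannot be avoided. An iterate very close to the unstable point $p=0$ needs order $\log\mu^{-1}$ steps to leave it, as we verify at the end of Appendix~\ref{S:proof1}. The corresponding logarithm appears in the proof of their Proposition~B.7, where it is treated as a constant. Parts (i) and (ii) are uniform in the initialization. For the two losses above, $s_0\le1/r(1)<\frac32$, so $\mu$ is simply $\abs{p_0}$.

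\subsection{Limiting sharpness and progressive sharpening}

\begin{theorem}[EoS regime, Phase II]\label{T:2}
In the setting of Theorem~\ref{T:1}, there is a last time $t_b$ with $q_{t_b}\le1$, and $t_b=\Omega((1-q_0)\eta^{-2})$. The iterates converge to $(0,q^*)$, where
\[
  q^*=1-\frac{\eta^2}{2r''(0)}+\cO_\ell(\eta^4).
\]
\end{theorem}

The limiting sharpness is therefore $2/(\eta q^*)=2/\eta-\eta/\abs{r''(0)}+\cO_\ell(\eta^3)$. To describe the sharpness along the way, set
\[
  \tilde\lambda(q)\deq\frac2\eta\Big(1-a\big(\hat r(\min\{q,1\})\big)\Big).
\]
This equals $\frac2\eta\big(1+\hat r(q)r'(\hat r(q))/q\big)$ for $q\le1$, and $\frac2\eta$ for $q>1$.

\begin{theorem}[progressive sharpening]\label{T:3}
In the setting of Theorem~\ref{T:1}, for all $t\ge t_a$,
\[
  \abs[\big]{\lambda_{\max}(\bm\Theta_t)-\tilde\lambda(q_t)}\le1+\cO_\ell(\eta).
\]
If $a$ is nondecreasing on $[0,\infty)$, as \citet{song2023} assume, then $\tilde\lambda(q_t)$ is nondecreasing in $t$.
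\end{theorem}

\section{Trajectory Alignment in Squared Loss: Single-neuron Network}\label{S:nonlinear}

Now let $\mathcal L(x,y)=\frac12(\phi(x)y)^2$ on $\R^2$. Put $g=\phi\phi'$ and, as in \citet{song2023}, $(p,q)=(x,2/(\eta y^2))$. GD becomes
\begin{equation}\label{E:GD2}
  p^+=f_q(p),\qquad q^+=\frac{q}{(1-\eta\phi(p)^2)^2}.
\end{equation}
Here $g$ is not monotone on all of $\R$, but monotonicity on an interval is enough.

\begin{assumption}\label{A:phi}
The activation $\phi$ is odd, $C^2$, $1$-Lipschitz and bounded by $1$, and $g(p)=p\,r(p)$ with $r$ as in Assumption~\ref{A:r}. Along with $\phi$ we fix $c_0\in[\frac12,1)$ such that $g'>0$ wherever $r\ge c_0$, and $g'\ge0$ wherever $r\ge c_0/(2-c_0)$.
\end{assumption}

\begin{theorem}[nonlinear network]\label{T:4}
Under Assumption~\ref{A:phi}, Theorems~\ref{T:1}--\ref{T:3} hold for Eq.~\eqref{E:GD2} with the following changes. Constants depend on $\phi$ instead of $\ell$. The function $h$ is $\phi^2/a$, with $h(0)=-1/r''(0)$. For $t\ge t_a$,
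\[
  \frac{q_t}{r(p_t)}=1+h(p_t)\eta+\cO_\phi(\eta^2),\qquad \lambda_{\max}(x_t,y_t)=\tilde\lambda(q_t)+\cO_\phi(1).
\]
Finally, $t_b=\Omega((1-q_0)\eta^{-1})$ and $q^*=1-\eta/r''(0)+\cO_\phi(\eta^2)$.
\end{theorem}

The proof is in Appendix~\ref{S:A:nonlinear}. The theorem contains Theorems~C.2--C.4 of \citet{song2023}, with $t_a$ understood as in Section~\ref{S:linear}. They impose the same three monotonicity conditions and take $c_0=\max\{r(z_0),r(z_1)+\frac12\}<1$, where $z_1=\sup\{p:a(p)\le1\}$. Then $c_0/(2-c_0)\ge c_0-\frac12\ge r(z_1)$, so Assumption~\ref{A:phi} holds.

The weaker condition matters for $\phi=\tanh$. There $\tanh z_1=1/\sqrt3$ and $r(z_1)=0.584\ldots$, so $r(z_1)+\frac12$ exceeds $1$. Assumption~\ref{A:phi} holds with $c_0=\frac34$, because $c_0/(2-c_0)=0.6>r(z_1)$.

\section{Conclusion}

The approach to the bifurcation diagram, the motion along it, and the passage through the bifurcation point all obey the same inequality once time is measured by $\sum_tp_t^2$. The contraction comes from the product rule, together with the evenness and convexity of the loss. Evenness is what makes the period-$2$ orbit explicit. It would be interesting to find a similar identity for asymmetric losses, such as those of \citet{gan2026a}, or for several data points.

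\appendix

\section{Proofs for the Two-Layer Linear Network}\label{S:A:linear}

We use the notation
\[
  \eps\deq\eta^2,\qquad e\deq s-1-\eps h(p),\qquad B\deq\rho(1)>1,\qquad \cK\deq[-4,4]\times[c_0,B+2].
\]
Constants in $\cO(\cdot)$ without subscripts depend only on $\ell$. Note that $g(p)$ has the sign of $p$, that $\abs{g(p)}\le\min\{1,\abs p\}$, and that $s\ge q$.

\subsection{Proof of Theorem~\ref{T:1}}\label{S:proof1}

\begin{lemma}[one-step inequality]\label{L:step}
There are $c\in(0,\frac1{16}]$ and $C>0$, depending only on $\ell$, such that for all small $\eps$ and all $(p,q)\in\cK$,
\begin{gather}
  \abs{p^+}\le4,\qquad q\le q^+\le q+C\eps p^2,\label{E:box}\\
  \abs{e^+}-C\eps^2\le(1-cp^2)\big(\abs e-C\eps^2\big).\label{E:step}
\end{gather}
\end{lemma}

\begin{proof}
Write $p^+=p-\big(2/q-\eps p\,g(p)\big)g(p)$. The factor in parentheses lies in $[0,4]$, so $p^+$ is the difference of two numbers of the same sign and of size at most $4$. The bounds on $q^+$ follow from Eq.~\eqref{E:GD} and $0\le2s-1=\cO(1)$. This proves Eq.~\eqref{E:box}.

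Take $z$ and $\kappa$ from Lemma~\ref{L:exact}. On $\cK$, part (i) of that lemma bounds $\kappa$ below by a positive multiple of $p^2$. By part (ii), the continuous function $1-\kappa$ is positive on $\cK$, so it has a positive minimum there. Hence, for some $c\in(0,\frac1{16}]$,
\begin{equation}\label{E:factor}
  \abs{1-2\kappa}\le1-2cp^2\quad\text{on }\cK .
\end{equation}

Put $\Delta\deq\eps+\abs{s-1}$ and $\omega\deq\eps g(p)^2\le\eps p^2$. Then $-p^+=z-\omega p$, and $z-p=\cO(\abs p\Delta)$ by Eq.~\eqref{E:zp}. Expanding to first order in $\omega$,
\[
  s^+=\frac{q\rho(z-\omega p)}{1-\omega(2s-1)}=q\rho(z)+\omega\big[(2s-1)\,q\rho(z)-s\,g(p)\rho'(z)\big]+\cO(\omega^2).
\]
The bracket equals $1-a(p)+\cO(\Delta)$. By Eq.~\eqref{E:h}, therefore,
\begin{equation}\label{E:expand}
  s^+=q\rho(z)+2\eps\,a(p)h(p)+\cO(\eps p^2\Delta).
\end{equation}
We also have
\[
  \kappa-a(p)=g(p)\big(\rho[p,z]-\rho'(p)\big)=\cO(p^2\Delta),\qquad h(p^+)-h(p)=\cO(p^2\Delta).
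\]
The second estimate holds because $-p^+=p+\cO(\abs p\Delta)$ and $h$ is even and $C^2$, so that $h'(w)=\cO(\abs w)$ on bounded sets. Substituting these estimates and Eq.~\eqref{E:exact} into Eq.~\eqref{E:expand} gives
\[
  e^+=(1-2\kappa)\,e+\cO(\eps p^2\Delta).
\]
Since $\Delta\le\abs e+\cO(\eps)$, Eq.~\eqref{E:factor} yields $\abs{e^+}\le(1-cp^2)\abs e+\cO(\eps^2p^2)$ for small $\eps$. This is Eq.~\eqref{E:step} for $C$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:1}]
\textbf{Part (i).}
From $\frac12\le s_0\le B$ we get $\abs{e_0}\le B-\frac12+\cO(\eps)\le B$. Suppose that $(p_t,q_t)\in\cK$ and $\abs{e_t}\le B$. Lemma~\ref{L:step} gives $\abs{p_{t+1}}\le4$ and
\begin{equation}\label{E:monotone}
  \abs{e_{t+1}}\le\max\{\abs{e_t},C\eps^2\}\le B,
\end{equation}
and hence $c_0\le q_{t+1}\le s_{t+1}\le B+2$. So the trajectory stays in $\cK$, and the lemma applies at every step. With $S_t\deq\sum_{k<t}p_k^2$, iterating it gives
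\begin{equation}\label{E:global}
  \abs{e_t}\le C\eps^2+B\exp(-cS_t),\qquad q_t\le q_0+C\eps S_t\qquad\text{for all }t\ge0 .
\end{equation}
Let $t_a$ be the first time with $S_t\ge L\deq\frac2c\log\eps^{-1}$; we show next that it is finite. Then $\abs{e_t}\le(B+C)\eps^2$ for all $t\ge t_a$, which is (i).

\medskip\noindent\textbf{Part (ii).}
We show that $\abs{p_t}$ is rarely small before $t_a$. By Eq.~\eqref{E:GD},
\begin{equation}\label{E:ratio}
  \abs{p_{t+1}}\ge(2/s_t-1-\eps)\abs{p_t}.
\end{equation}
Fix $\beta\in(0,1)$ with $r(\beta)\ge1-\frac\delta4$. For $t\le t_a$ we have $S_t\le L+16$, so $q_t\le1-\frac\delta2$ by Eq.~\eqref{E:global}. For these $t$,
\begin{equation}\label{E:growth}
  \abs{p_t}\le\beta\quad\Longrightarrow\quad 1/s_t\ge1+\tfrac\delta4\quad\Longrightarrow\quad\abs{p_{t+1}}\ge(1+\tfrac\delta4)\abs{p_t}.
\end{equation}
Part (i) shows that $\tau\le t_a$. For $t<\tau$ we have $s_t>\frac32$, so $\abs{p_t}>\beta$ by Eq.~\eqref{E:growth}. For such $t$, Eq.~\eqref{E:global} then gives $\frac12\le\cO(\eps)+B\exp(-c\beta^2t)$. Hence $\tau=\cO_{\delta,\ell}(1)$. Also $\mu>0$, because $q_\tau<1$.

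Since $\abs{s_\tau-1}\le\frac12$, Eq.~\eqref{E:monotone} gives $s_t\le\frac32+\cO(\eps)$ for all $t\ge\tau$. By Eq.~\eqref{E:ratio}, $\abs{p_{t+1}}\ge\frac14\abs{p_t}$ for these $t$. Together with Eq.~\eqref{E:growth}, this shows by induction that
\[
  \abs{p_t}\ge\min\big\{(1+\tfrac\delta4)^{t-\tau}\mu,\ \tfrac\beta4\big\}\qquad\text{for }\tau\le t\le t_a .
\]
Thus all but $\cO_\delta(1+\log\mu^{-1})$ of the steps before $t_a$ add at least $\beta^2/16$ to $S_t$. Therefore $t_a=\cO_{\delta,\ell}(L+\log\mu^{-1})$.

\medskip\noindent\textbf{Part (iii).}
Fix $(p_0,q_0)$, with $p_0>0$ by symmetry. For each $t$, the iterate $(p_t,q_t)$ is a $C^1$ function of $\eps$ near $0$. Let a bar denote the value at $\eps=0$, and a dot the derivative there. Thus $\bar p_{t+1}=f_{q_0}(\bar p_t)$. If no $\bar p_t$ vanishes, then $\mu$ stays bounded away from $0$ as $\eps\to0$, because $\tau$ is bounded.

Otherwise, let $k\ge1$ be the first index with $\bar p_k=0$. Then $\bar s_k=q_0<1$, so $\tau\le k$ for small $\eps$. It suffices to prove $\dot p_k>0$, since then $\abs{p_t}\ge\eps^2$ for all $t\le k$ and small $\eps$. We have $\bar s_{k-1}=2$, and $\abs{\bar s_t-1}$ is nonincreasing by Eq.~\eqref{E:exact} and $0\le\kappa\le1$. As $\bar s_t>0$, it follows that $\bar s_t\ge2$ for all $t<k$. For these $t$, we get $\bar p_t>0$ from $\bar p_{t+1}=(1-2/\bar s_t)\bar p_t$, and $2g'(\bar p_t)/q_0\le2/\bar s_t\le1$ from $g'\le r$. Also $\dot q_t\ge0$, because $q_t\ge q_0$. Differentiating Eq.~\eqref{E:GD} gives
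\begin{equation}\label{E:dot}
  \dot p_{t+1}=\Big(1-\frac{2g'(\bar p_t)}{q_0}\Big)\dot p_t+\frac{2g(\bar p_t)}{q_0^2}\,\dot q_t+g(\bar p_t)^2\bar p_t .
\end{equation}
For $t<k$, both coefficients are nonnegative and the last term is positive. Since $\dot p_0=0$, we conclude that $\dot p_k>0$.
\end{proof}

\paragraph{Necessity of the term $\log\mu^{-1}$.}
Since $s_t\ge\frac12$, we always have $\abs{p_{t+1}}\le3\abs{p_t}$. If $t\ge\tau$ and $3^{t-\tau}\mu\le\beta$, then $\abs{p_t}\le\beta$ and $S_t=\cO_{\delta,\ell}(1)<L$. Eq.~\eqref{E:growth} gives $s_t\le(1+\frac\delta4)^{-1}$, so the estimate in (i) fails at time $t$. Every valid alignment time therefore exceeds $\log_3(\beta/\mu)$. For small $p_0\ne0$ we have $\tau=0$ and $\mu=\abs{p_0}$, and no $p_t$ vanishes because $\abs{p_{t+1}}\ge\frac14\abs{p_t}$. So for fixed $\eta$, the alignment time is unbounded as $p_0\to0$.

\subsection{Proof of Theorem~\ref{T:2}}\label{S:proof2}

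The sequence $q_t$ is nondecreasing and bounded, so it has a limit $q^*$. For $t\ge t_a$,
\begin{equation}\label{E:drift}
  1-\frac{q_t}{q_{t+1}}=\eps g(p_t)^2(2s_t-1)\ge\frac\eps2\,r(4)^2p_t^2 .
\end{equation}
The left side tends to $0$, so $p_t\to0$. Letting $t\to\infty$ in Theorem~\ref{T:1}(i) gives $q^*=1+h(0)\eps+\cO(\eps^2)$. This exceeds $1$, so $t_b$ exists. For $t\le t_b$ we have $1-q_t/q_{t+1}\le2\eps q_tp_tg(p_t)\le8\eps$, and hence $q_{t+1}-q_t\le9\eps$. Thus $1-q_0\le9\eps(t_b+1)$. \qed

\subsection{Proof of Theorem~\ref{T:3}}

The Hessian of $\mathcal L$ is $g'(p)\,\nabla p\,\nabla p^\top+g(p)\nabla^2p$, where derivatives are taken in $\bm\Theta$. The first term has top eigenvalue $2g'(p)/(\eta q)$. The second has norm at most $1$, since the quadratic form of $\nabla^2p$ in a direction $(\bm U',\bm v')$ is $2\bm v'^\top\bm U'\bm x$, of size at most $\norm{\bm v'}_2^2+\norm{\bm U'}_F^2$. Hence
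\[
  \abs[\big]{\lambda_{\max}(\bm\Theta_t)-2g'(p_t)/(\eta q_t)}\le1 .
\]
Let $t\ge t_a$ and $w_t\deq\hat r(\min\{q_t,1\})$. Then $w_t=g(w_t)/r(w_t)\le2$, and $\abs{r(p_t)-r(w_t)}\le\abs{r(p_t)-q_t}=\cO(\eps)$. On $[0,4]$ we have $\abs{a'(w)}=\cO(w)=\cO(\abs{r'(w)})$, because $a$ is even and $C^2$ and $r'(w)=-w\,b(w)r(w)^2$. Integrating between $\abs{p_t}$ and $w_t$ gives $a(p_t)=a(w_t)+\cO(\eps)$. Therefore
\begin{equation}\label{E:sharp}
  \frac{2g'(p_t)}{\eta q_t}=\frac2\eta\cdot\frac{1-a(p_t)}{s_t}=\tilde\lambda(q_t)+\cO(\eps/\eta),
\end{equation}
which proves the estimate. The last claim holds because $w_t$ is nonincreasing. \qed

\section{Proofs for the Single-neuron Network}\label{S:A:nonlinear}

\begin{proof}[Proof of Theorem~\ref{T:4}]
We follow Appendix~\ref{S:A:linear} with $\eps\deq\eta$ and $h=\phi^2/a$, and check each step that depends on the model.

\medskip\noindent\textbf{The function $h$.}
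We have $\phi(p)^2=2\int_0^pg=2p^2\int_0^1\theta\,r(\theta p)\,d\theta$ and $a=p^2rb$. So $h$ is even and $C^2$, with $h(0)=1/b(0)>0$. Also $\phi(p)^2\ge r(4)p^2$ for $\abs p\le4$.

\medskip\noindent\textbf{The bound $\kappa<1$.}
Fix $q\ge c_0$. Since $\kappa$ is continuous in $p$ and vanishes at $p=0$, it suffices to exclude $\kappa=1$. In that case Eq.~\eqref{E:exact} reads $\rho(p)+\rho(z)=2/q$. As $\rho\ge1$, both $\rho(p)$ and $\rho(z)$ are at most $(2-c_0)/c_0$. By Assumption~\ref{A:phi}, $g'\ge0$ between $p$ and $z$. Lemma~\ref{L:exact}(ii) then gives $\kappa<1$, a contradiction. So Eq.~\eqref{E:factor} holds.

\medskip\noindent\textbf{The one-step inequality.}
Eq.~\eqref{E:box} follows as before from $\abs g\le1$ and $\abs{\phi(p)}\le\abs p$. Now $p^+=-z$, and
\[
  s^+=\frac{q\rho(z)}{(1-\eps\phi(p)^2)^2}=q\rho(z)+2\eps\phi(p)^2+\cO(\eps p^2\Delta).
\]
This is Eq.~\eqref{E:expand}, and the rest of the proof of Lemma~\ref{L:step} is unchanged.

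\medskip\noindent\textbf{Phase I.}
Eq.~\eqref{E:ratio} still holds, so the proofs of (i) and (ii) apply as written. In (iii), the last term of Eq.~\eqref{E:dot} is absent. The case $k=1$ cannot occur, since it would give $p_1=\bar p_1=0$ with $q_1<1$. For $k\ge2$ we have $\dot q_{k-1}\ge\dot q_1=2q_0\phi(p_0)^2>0$, so the middle term gives $\dot p_k>0$.

\medskip\noindent\textbf{Phase II.}
In place of Eq.~\eqref{E:drift} and the upper bound after it, use $\eps\,r(4)p_t^2\le1-q_t/q_{t+1}\le2\eps$.

\medskip\noindent\textbf{Sharpness.}
The Hessian at $(x_t,y_t)$ has diagonal entries $A\deq2g'(p_t)/(\eta q_t)$ and $\phi(p_t)^2\le1$, and off-diagonal entry $2g(p_t)y_t$. Let $t\ge t_a$. Eq.~\eqref{E:sharp} gives $A=\tilde\lambda(q_t)+\cO(1)$. Moreover $\tilde\lambda(q_t)=2g'(w_t)/(\eta\,r(w_t))=\Omega(1/\eta)$, because $g'$ is positive on the compact set $\{r\ge c_0\}$. The top eigenvalue $\lambda$ satisfies $\lambda\ge A$ and
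\[
  (\lambda-A)\big(\lambda-\phi(p_t)^2\big)=4g(p_t)^2y_t^2=\cO(1/\eta).
\]
Hence $\lambda=A+\cO(1)=\tilde\lambda(q_t)+\cO(1)$. The monotonicity claim follows as before.
\end{proof}

\end{document}
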